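# Local Play Determines Equilibrium Values in Stochastic Games with Gaussian Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A trajectory driven by Gaussian noise leaves every compact region, so the value of a policy depends on the dynamics outside the region where a model has been validated. We ask whether this dependence persists for equilibria. Suppose two games have the same rewards, Gaussian dynamics and equilibrium play on a small region, and are arbitrary elsewhere. Under a regularity assumption and a controllability condition, we prove that an agent has the same value in both games on that region and at almost every other state. For locally linear systems, the condition is Kalman's rank condition and is also necessary. We then determine the stability of this identification. For an agent who can move the state in every direction, a local discrepancy $\delta$ on a ball of radius $r$ permits a worst-case value error of
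$$\exp\Bigl(-\bigl(\tfrac r\sigma+o(1)\bigr)\sqrt{2\log(1/\delta)/\log\log(1/\delta)}\Bigr),$$
where $\sigma$ is the noise level. With controllability index $\kappa$, the error is $\exp(-(\log 1/\delta)^{2^{-\kappa}+o(1)})$.

## 1 Introduction

A model learned from data on an unbounded state space can usually be validated only on a compact set $\mathcal C$. Mavroforas and Roosta (2026) accordingly state their guarantees for Gaussian stochastic games through three quantities measured on $\mathcal C$: the KL error of the model, the distance between policies, and the Nash gap. Their Remark 4.1 asserts that the usual perturbation bounds for values hold in this localized form. For general policies they do not, because values depend on excursions from $\mathcal C$ (Example 3.1).

Equilibrium policies carry more information than general ones. An agent acting optimally inside $\mathcal C$ takes account of everything that may happen outside it. This suggests a question: *if a true equilibrium and a learned equilibrium look the same on $\mathcal C$, must they have the same value?* One might expect not, since choices respond to differences in continuation values and ignore their level. We show that Gaussian noise makes even the level identifiable, with no assumption on either model outside $\mathcal C$.

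**Contributions.**

1. **Identification from local play.** Theorem 4.4 shows that local data determine an agent's value on $\mathcal C$, and almost everywhere else, if the agent can steer the mean dynamics. The steering may be direct or may pass through the reactions of other agents. For locally linear systems, Theorem 4.5 shows that this condition is necessary.

2. **The exact stability modulus.** For direct steering we find the modulus, including the leading constant in its exponent. It tends to zero more slowly than every power of the local discrepancy. In particular, no Hölder bound holds, even between exact equilibria that use the same policy.

3. **A hierarchy of rates.** Each further step of indirect steering halves the power of $\log(1/\delta)$ in the exponent. The upper and lower bounds match up to a constant factor in the exponent. For $n$ agents on a ring, the power is $2^{-n}$.

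## 2 Related Work

**Model Error and Value Error.** Simulation lemmas control values through a global model error, or through a local error plus the probability of leaving the known region (Kearns and Singh, 2002). Finite approximations of noncompact games use regions that exhaust the state space (Saldi, Arslan and Yüksel, 2024). Our region is fixed, and the probability of leaving it in one step may be close to one. The setting and the three local quantities come from Mavroforas and Roosta (2026).

**Identification from Behavior.** Dynamic choice models and inverse reinforcement learning recover payoffs or value differences from optimal behavior (Magnac and Thesmar, 2002; Bajari, Benkard and Levin, 2007; Cao, Cohen and Szpruch, 2021). These results use policies and transitions throughout the state space. Completeness of families such as Gaussian shifts is a standard identification device (Newey and Powell, 2003). Letcher et al. (2026) use analyticity of Gaussian goal rewards to recover dynamics from action values. To our knowledge, identification of the value level from purely local data, the controllability criterion and the rates below are new. Our lower bounds adapt potential-based shaping (Ng, Harada and Russell, 1999).

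**Extrapolation and Hermite Inequalities.** Balancing a polynomial degree against the noise level is standard in stable extrapolation (Batenkov, Demanet and Mhaskar, 2019). Beauchard, Jaming and Pravda-Starov (2018) prove spectral inequalities with cost $e^{C\sqrt N}$ for combinations of Hermite functions on thick sets. We need the exact constant for the complement of an interval. We obtain it through the substitution $w^2=x^2-r^2$, familiar from the Kaiser window (Kaiser and Schafer, 1980).

## 3 Problem Formulation

We define the local comparison, show why it fails for general policies, and state the assumptions under which it succeeds for equilibria.

### 3.1 Games and local comparisons

There are $n$ agents, a state space $S=\mathbb R^d$, compact action sets $A_j\subset\mathbb R^{k_j}$ with product $A$, bounded Borel rewards $\mathcal R_j$, and a discount factor $\gamma\in(0,1)$. For a transition kernel $\mathcal T$ and a profile $\rho$ of stationary, independently randomized policies, let
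$$V_j^\rho(s;\mathcal T)=\mathbb E\Bigl[\sum_{t\ge0}\gamma^t\mathcal R_j(s_t,a_t)\Bigm|s_0=s\Bigr].$$
Fix a compact set $\mathcal C\subset S$ with nonempty interior, and write $\|h\|_{\mathcal C}=\sup_{\mathcal C}|h|$. A profile is *$\varepsilon$-Nash on $\mathcal C$* if no unilateral deviation, possibly history dependent, gains more than $\varepsilon$ from any initial state in $\mathcal C$.

Throughout, we fix a reference pair $(\mathcal T,\rho)$ and an agent $i$. We also fix a set $I\ni i$ of agents who all have the reward $\mathcal R_i$. The choice $I=\{i\}$ is always available.

**Definition 3.1 (Competitors and Value Modulus).** Let $\mathcal T'$ be any transition kernel and let $\rho'$ be $\varepsilon$-Nash on $\mathcal C$ for $\mathcal T'$. Put
$$\Delta=\sup_{s\in\mathcal C}W_1\bigl(\rho(\cdot|s),\rho'(\cdot|s)\bigr),\qquad 
\eta=\sup_{(s,a)\in\mathcal C\times A}\sqrt{D_{\rm KL}\bigl(\mathcal T(\cdot|s,a)\,\|\,\mathcal T'(\cdot|s,a)\bigr)}.$$
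The pair $(\mathcal T',\rho')$ is a *$\delta$-competitor* if $\Delta,\eta,\varepsilon\le\delta$. The *value modulus* is
$$\Omega(\delta)=\sup_{\delta\text{-competitors}}\bigl\|V_i^{\rho'}(\cdot;\mathcal T')-V_i^{\rho}(\cdot;\mathcal T)\bigr\|_{\mathcal C}.$$

The Wasserstein distance $W_1$ is at most $\operatorname{diam}(A)$ times total variation, so closeness in total variation is covered. The kernel $\mathcal T'$ may, for example, be a Gaussian-process predictive kernel.

**Example 3.1 (General Policies).** Take one agent, $d=1$, $A=\mathcal C=[-1,1]$, reward $\tanh s$, and standard Gaussian noise. Let $\zeta:\mathbb R\to[0,1]$ be a nonzero smooth bump supported outside $\mathcal C$. The true drift is $\zeta(s)a$ and the learned drift is $-\zeta(s)a$.

Every value function is within $\gamma/(1-\gamma)$ of $\tanh$. For small $\gamma$, its Gaussian smoothing is therefore strictly increasing on $[-1,1]$. Hence $a\equiv1$ is optimal in the true model and $a\equiv-1$ is optimal in the learned model, with the same value. In the true model, $a\equiv-1$ is strictly worse from every state, since $\{\zeta>0\}$ is visited with positive probability. The policy $a\equiv-1$ thus has different values on $\mathcal C$ in two models that coincide on $\mathcal C\times A$.

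### 3.2 Local regularity and controllability

**Assumption 1 (Local Gaussian Dynamics).** On $\mathcal C\times A$ we have $\mathcal T(\cdot|s,a)=\mathcal N(f(s,a),\sigma^2I_d)$, with $\sigma>0$ and $f$ bounded. Both $f$ and $\mathcal R_i$ are Lipschitz in $a$, uniformly over $s\in\mathcal C$.

**Assumption 2 (A Regular Patch).** The profile $\rho$ is $0$-Nash on $\mathcal C$ for $\mathcal T$. There are an open ball $\mathcal O\subset\mathcal C$ and a $C^1$ map $\alpha:\mathcal O\to A$ such that:

- **(a)** for $s\in\mathcal O$, $\rho(\cdot|s)$ is the point mass at $\alpha(s)$, and $\alpha_j(s)\in\operatorname{int}A_j$ for $j\in I$;
- **(b)** $f$ and $\mathcal R_i$ extend to $C^2$ functions on a neighborhood of $\mathcal O\times A$;
- **(c)** the closed-loop drift $F(s)=f(s,\alpha(s))$ has an invertible Jacobian $M(s)$ on $\mathcal O$.

The ball $\mathcal O$ may be arbitrarily small. Elsewhere, $\rho$ may be mixed and discontinuous.

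**Definition 3.2 (Controllability Index).** Let $B(s)=\partial_{a_I}f(s,\alpha(s))$ and $E_0=\{0\}$. Define
$$E_1=\bigcap_{s\in\mathcal O}\operatorname{range}B(s),\qquad E_{k+1}=\bigcap_{s\in\mathcal O}\bigl(E_k+M(s)E_k\bigr)\quad(k\ge1).$$
The index $\kappa$ is the least $k$ with $E_k=\mathbb R^d$, and $\kappa=\infty$ if there is none.

If $M$ and $B$ are constant, $\kappa<\infty$ is Kalman's condition $\operatorname{rank}[B,MB,\dots,M^{d-1}B]=d$. The matrix $M$ includes the equilibrium feedback of the other agents.

**Definition 3.3 (Locally Linear Pair).** A bounded continuous drift $f:S\times A\to S$ and a continuous pure profile $\alpha:S\to A$ are *locally linear* if there is a compact neighborhood $\mathcal C^+$ of $\mathcal C$ such that:

- $f$ is affine on $\mathcal C^+\times A$;
- $\alpha$ is affine on $\mathcal C^+$, with $\alpha_j$ interior there for $j\in I$;
- $F(s)=Ms+b$ on $\mathcal C^+$, with $M$ invertible.

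## 4 Theoretical Analysis

Rescaling the state reduces everything to $\sigma=1$, which we assume in the lemmas and proofs. Let $\phi$ be the standard Gaussian density and let
$$Pv(m)=\int v(x)\phi(x-m)\,dx.$$
Positive constants $c,C$ may change from line to line. They never depend on $\delta$, on the competitor, or on the integer $N$.

The first lemma collects everything that we use about equilibria.

**Lemma 4.1 (Local Bellman Relations).** Suppose Assumptions 1 and 2 hold. For a $\delta$-competitor with $\delta$ small, put $u=V_i^{\rho'}(\cdot;\mathcal T')-V_i^\rho(\cdot;\mathcal T)$ and $D=Pu$. Then $\|u\|_\infty\le C$ and
$$\Bigl|u(s)-\gamma\int D(f(s,a))\,\rho(da|s)\Bigr|\le C\delta\qquad(s\in\mathcal C).\tag{4.1}$$
On each compact subset of $\mathcal O$,
$$|B(s)^\top\nabla D(F(s))|\le C\sqrt\delta.\tag{4.2}$$

*Proof.* See Appendix A.1.

The next two lemmas describe what local smallness of $Pv$ does and does not imply about $v$.

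**Lemma 4.2 (Recovery).** Fix a ball $U\subset\mathbb R^d$. Suppose $|v|\le1$ on $\mathbb R^d$ and $|Pv|\le N^{-N/2}$ on $U$. For large $N$, uniformly in $v$:

- **(a)** On any fixed bounded set, $|Pv|\le C^NN^{-N/2}$.
- **(b)** If $|v-c_*|\le e^{-N}$ on a fixed ball of radius $r$, for a constant $c_*$, then $|c_*|\le\exp(-(r-o(1))\sqrt{2N})$.
- **(c)** Fix $\varrho>0$. Let $z$ be holomorphic on the complex ball of radius $\varrho$ about $x_0\in\mathbb R^d$, with $|z|\le1$. Suppose that $z$ is real and $|v-z|\le e^{-N}$ at the real points of this ball. Then $|z(x_0)|\le e^{-c\sqrt N}$, uniformly in $z$ and for $x_0$ in bounded sets.

*Proof.* See Appendix A.2.

**Lemma 4.3 (Concealment).** Fix $0<R<R'$ and a bounded interval $J$. For all large $N$, every continuous $g:[-R,R]\to[-1,1]$ has an extension $v\in C_c(\mathbb R)$ with
$$\|v\|_\infty\le e^{R'\sqrt{2N}},\qquad |Pv|+|(Pv)'|\le C^NN^{-N/2}\ \text{ on }J.$$

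*Proof.* See Appendix A.3.

For small $\delta>0$, define $\Lambda_0=\log(1/\delta)$ and $\Lambda_{k+1}=\sqrt{\Lambda_k/\log\Lambda_k}$. Thus
$$\Lambda_k(\delta)\asymp\frac{(\log 1/\delta)^{2^{-k}}}{(\log\log 1/\delta)^{1-2^{-k}}}.$$

**Theorem 4.4 (Local Play Determines Values).** Suppose Assumptions 1 and 2 hold and $\kappa<\infty$.

- **(a)** Every $0$-competitor gives agent $i$ the value $V_i^\rho(\cdot;\mathcal T)$ everywhere on $\mathcal C$ and almost everywhere on $S$. Moreover, $\Omega(\delta)\to0$ as $\delta\to0$.
- **(b)** If $\kappa=1$ and $\mathcal C$ contains a ball of radius $r$, then
$$\Omega(\delta)\le\exp\bigl(-(\sqrt2\,r/\sigma-o(1))\Lambda_1(\delta)\bigr).$$
- **(c)** If $F$ is real analytic on $\mathcal O$, then $\Omega(\delta)\le e^{-c\Lambda_\kappa(\delta)}$ for small $\delta$.

*Proof.* See Appendix A.4.

**Theorem 4.5 (Necessity and Sharpness).** Let $(f,\alpha)$ be any locally linear pair, and let $\mathcal T=\mathcal N(f,\sigma^2I_d)$. There are bounded continuous rewards for which $\alpha$ is a Nash equilibrium on $S$, Assumptions 1 and 2 hold, and the following statements are true.

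- **(a)** If $\kappa=\infty$, then $\Omega(0)>0$.
- **(b)** If $\kappa=1$ and $\mathcal C$ lies in a slab of width $2r$, then
$$\Omega(\delta)\ge\exp\bigl(-(\sqrt2\,r/\sigma+o(1))\Lambda_1(\delta)\bigr).$$
- **(c)** If $\kappa<\infty$, then $\Omega(\delta)\ge e^{-C\Lambda_\kappa(\delta)}$ for small $\delta$.

The competitors use the same profile $\alpha$ and a kernel $\mathcal N(f',\sigma^2I_d)$ with $f'$ bounded and continuous. They have $\Delta=\eta=0$, and the stated gap occurs at every state of $\mathcal C$. In (c), one may instead have $\Delta=\varepsilon=0$.

*Proof.* See Appendix A.5.

The two parts (b) match when $\mathcal C$ is a ball of radius $r$ or the cube $[-r,r]^d$.

**Proof structure.** Suppose $\delta=0$. By (4.2), $D$ is constant along $E_1$ on an open set. Analyticity extends this to all of $S$, and injectivity of $P$ transfers it to $u$. Since $u=\gamma D\circ F$ on $\mathcal O$, the function $D$ is then constant along $E_2$. After $\kappa$ rounds, $u$ equals a constant $c_*$ almost everywhere, and (4.1) gives $c_*=\gamma c_*$. Hence $c_*=0$.

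For $\delta>0$, knowing $Pu$ locally to accuracy $N^{-N/2}$ reveals the Gaussian moments of $u$ up to order about $N$. These determine a locally regular $u$ to accuracy $e^{-c\sqrt N}$. Each round therefore replaces $\Lambda_k$ by $\Lambda_{k+1}$. Lemma 4.3 shows that every one of these losses occurs.

**Roles of the assumptions.** Interiority gives the first-order condition (4.2), and invertibility of $M$ makes it hold on an open set of means. Gaussian noise is needed only for transitions that start in $\mathcal C$. Rewards outside $\mathcal C$ enter only through their bound. Theorem 4.4 therefore also covers competitors with different rewards outside $\mathcal C$, provided these obey a fixed bound and are shared within $I$.

**Remark 4.1 (Interpretation of the Bound).** For $\kappa=1$, estimate (A.7) shows that the value difference is within $\delta^{1/2-o(1)}$ of a constant on $\mathcal C$. Differences of values between states are thus recovered at a polynomial rate. The slow rate concerns only their common level.

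## 5 Analytical Illustration

Take $n\ge2$ agents with scalar states, $A_j=[-1,1]$, $f(s,a)=a$ and $\mathcal C=[-\frac12,\frac12]^n$. Write $[x]$ for the projection of $x$ onto $[-1,1]$, and read indices modulo $n$. For the rewards of Theorem 4.5, the two theorems give the following.

| Equilibrium play | Agents sharing $\mathcal R_i$ | $\kappa$ | Value modulus |
|---|---|---|---|
| $\alpha_j(s)=[s_j]$ | all | $1$ | $\log(1/\Omega)\sim\Lambda_1/(\sqrt2\,\sigma)$ |
| $\alpha_j(s)=[s_{j-1}]$ | $i$ alone | $n$ | $\log(1/\Omega)\asymp\Lambda_n$ |
| $\alpha_j(s)=[s_j]$ | $i$ alone | $\infty$ | $\Omega(0)>0$ |

In the second row, $M$ is a cyclic permutation and $B$ is the $i$th coordinate vector. Agent $i$ controls one coordinate, and the reactions of the others carry its influence around the ring. The third row has the same physical dynamics without these reactions, and identification fails.

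## 6 Discussion

Theorem 4.4 gives a valid local value guarantee for model-based learning. Suppose that, on $\mathcal C$, the model errors and the Nash gaps in the learned games vanish, and the learned policies approach a true equilibrium satisfying the hypotheses. Then the values predicted by the learned games converge to its values on $\mathcal C$. This holds even if the models remain wrong outside $\mathcal C$.

The lower bound also limits estimation. Suppose an estimator knows the rewards and the entire equilibrium policy, and observes $T$ transitions from adaptively chosen points of $\mathcal C\times A$. Apply Theorem 4.5(c) with $\Delta=\varepsilon=0$ and $\delta=1/(2\sqrt T)$. The two laws of the data have KL divergence at most $1/4$, and hence total variation below $1/2$. In one of the two games, with probability at least $1/4$, the estimate of the value at a given state of $\mathcal C$ errs by at least $e^{-C\Lambda_\kappa(1/T)}$.

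## 7 Limitations and Future Work

Our results compare two equilibria. They do not show that a learning algorithm selects nearby equilibria, or that a locally accurate model yields an equilibrium of the true game. Example 3.1 rules out the latter in general. Assumption 2 excludes a finite action set for agent $i$ in the reference game. For nonlinear systems we prove only that finiteness of $\kappa$ is sufficient. The leading constant for $\kappa\ge2$ remains open.

## 8 Conclusion

Under Gaussian noise, regular equilibrium play on a small region can determine an agent's value on the whole state space. For locally linear systems, controllability characterizes when this is guaranteed, and the controllability index determines the order of the stability exponent.

## Appendix A: Proofs

We use the normalized Hermite polynomials $h_k=H_k/\sqrt{2^kk!}$. They satisfy
$$\int h_jh_ke^{-w^2}dw=\sqrt\pi\,\mathbf 1_{j=k},\qquad h_k'=\sqrt{2k}\,h_{k-1},\qquad (-1)^kh_{2k}(0)=2^{-k}\tbinom{2k}{k}^{1/2}\ge\frac1{\sqrt{2k+1}}.$$
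We also use
$$|h_k(w)|\le e^{w^2/2}\quad(w\in\mathbb R),\qquad |h_k(w)|\le e^{\sqrt{2k}\,|w|}\quad(w\in\mathbb C).\tag{A.1}$$
The first inequality is due to Indritz (1961). The second follows from the Taylor series, because $|h_k^{(j)}(0)|\le(2k)^{j/2}$.

### A.1 Proof of Lemma 4.1

Write $V,V'$ for the two values. Both are bounded by $\|\mathcal R_i\|_\infty/(1-\gamma)$. On $\mathcal C\times A$, set
$$Q=\mathcal R_i+\gamma(PV)\circ f,\qquad \widetilde Q=\mathcal R_i+\gamma(PV')\circ f.$$
Each derivative of $PV'$ is bounded independently of the competitor, so $\widetilde Q$ is uniformly Lipschitz in $a$. By Pinsker's inequality, the competitor's action-value function is within $C\eta$ of $\widetilde Q$. Therefore
$$V'(s)=\int\widetilde Q(s,a)\,\rho(da|s)+O(\delta)\qquad(s\in\mathcal C).$$
Subtracting $V=\int Q\,d\rho$ gives (4.1).

Let $s\in\mathcal O$ and $j\in I$. Agent $j$ may play $a_j$ once and then return to $\rho_j'$. This gains at most $\varepsilon$, so
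$$\widetilde Q(s,a_j,\alpha_{-j}(s))\le\widetilde Q(s,\alpha(s))+C\delta.$$
On a compact subset of $\mathcal O$, the action $\alpha_j(s)$ is uniformly interior and $\widetilde Q$ has bounded second derivatives near it. A step of length $\sqrt\delta$ along the gradient gives $|\nabla_{a_j}\widetilde Q(s,\alpha(s))|\le C\sqrt\delta$. For $\delta=0$, this is the usual first-order condition. The same condition gives $\nabla_{a_j}Q(s,\alpha(s))=0$. Since $\widetilde Q-Q=\gamma D\circ f$, we obtain (4.2). ∎

### A.2 Proof of Lemma 4.2

Let $\mu_\beta=\int v(x)x^\beta\phi(x)\,dx$. Then
$$G(m):=e^{|m|^2/2}Pv(m)=\int v(x)e^{m\cdot x}\phi(x)\,dx=\sum_\beta\frac{\mu_\beta}{\beta!}m^\beta.$$
Let $G_N$ be the Taylor polynomial of degree $N$. Apply Taylor's formula to the exponential, followed by Cauchy–Schwarz and $\int|x_1|^k\phi\le k^{k/2}$. On any fixed bounded set, and for every bounded $v$, this gives
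$$|G-G_N|+|\nabla(G-G_N)|\le\|v\|_\infty C^NN^{-N/2}.\tag{A.2}$$
Under the hypothesis, $|G_N|\le C^NN^{-N/2}$ on $U$. A polynomial of degree $N$ bounded by $1$ on $U$ has coefficients at most $C^N$, as one sees by expanding it in products of Chebyshev polynomials on a cube inside $U$. Hence
$$|\mu_\beta|\le\beta!\,C^NN^{-N/2}\qquad(|\beta|\le N).\tag{A.3}$$
The constants are uniform over bounded translations of $U$.

**Part (a).** Combine (A.2) and (A.3).

**Part (b).** Translate the ball to the origin. Fix $\theta\in(0,1)$, and let $\nu$ be the largest even integer not exceeding $(1-\theta)N$. Since $h_\nu$ is even,
$$p(x)=(-1)^{\nu/2}h_\nu\bigl(\sqrt{x\cdot x-r^2}\bigr)$$
is a polynomial of degree $\nu$. By (A.1), $|p|\le C^\nu$ on the complex polydisc of radius $\sqrt\nu$. Cauchy's estimate bounds its coefficients by $|p_\beta|\le C^\nu\nu^{-|\beta|/2}$, so $|p_\beta|\beta!\le C^\nu\nu^{\nu/2}$. For large $N$, (A.3) gives
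$$\Bigl|\int vp\phi\Bigr|\le C^NN^{-\theta N/2}\le1.\tag{A.4}$$

Outside the ball, substitute $w^2=|x|^2-r^2$. Use the first bound in (A.1) for $w\le4\sqrt{2\nu}$ and the second for larger $w$. This gives
$$\int_{|x|>r}|p|\phi\le C\int_0^\infty|h_\nu(w)|e^{-w^2/2}(w+r)^{d-1}dw\le C\nu^{d/2}.\tag{A.5}$$

Inside the ball, put $y=\sqrt{r^2-|x|^2}$. The Hermite identities give
$$p(x)=\sum_{k\le\nu,\ k\text{ even}}\Bigl(\frac{2^k\nu!}{(\nu-k)!}\Bigr)^{1/2}|h_{\nu-k}(0)|\,\frac{y^k}{k!}.$$
All terms are nonnegative. For $|x|\le\nu^{-1/2}$, keep a term with $|k-y\sqrt{2\nu}|\le1$. Stirling's formula and $y\ge r-\nu^{-1/2}$ yield
$$p(x)\ge\frac{(1-k/\nu)^{k/2}}{\sqrt{\nu+1}}\,\frac{(y\sqrt{2\nu})^k}{k!}\ge\nu^{-C}e^{r\sqrt{2\nu}}.$$
Thus $Z:=\int_{|x|<r}p\phi\ge\nu^{-C}e^{r\sqrt{2\nu}}$. By (A.4) and (A.5),
$$|c_*|Z\le1+C\nu^{d/2}+e^{-N}Z.$$
Since $\theta$ was arbitrary, (b) follows.

**Part (c).** Translate $x_0$ to $0$, and let $\mathcal B$ be the real ball of radius $\varrho/2$. Put $\ell=\lfloor\theta\sqrt N\rfloor$, with $\theta>0$ to be chosen, and let $q$ be the Taylor polynomial of $z$ of degree $\ell$. The homogeneous part of $z$ of degree $k$ is bounded by $(|x|/\varrho)^k$. Hence
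$$|z-q|\le2^{-\ell}\ \text{ on }\mathcal B,\qquad |q(x)|\le(1+|x|/\varrho)^\ell\ \text{ on }\mathbb C^d.$$

The function $\omega(x)=\sin^2(\sqrt{x\cdot x})/(x\cdot x)$ is entire and satisfies $|\omega(x)|\le e^{2|x|}$. On $\mathbb R^d\setminus\mathcal B$ we have $0\le\omega\le\min(1-c,|x|^{-2})$. Choose a fixed integer $L$ such that $\omega(x)^L(1+|x|/\varrho)\le\frac12$ there, and set $\psi=q\,\omega^{L\ell}$. Then $|\psi|\le2^{-\ell}$ on $\mathbb R^d\setminus\mathcal B$, and $|\psi(x)|\le e^{C\ell|x|}$ on $\mathbb C^d$.

For $k=|\beta|\ge1$, Cauchy's estimate on the polydisc of radius $k/\ell$ gives $|\psi_\beta|\le(C\ell/k)^k$. Use (A.3) for $k\le N$, and $\int|x^\beta|\phi\le k^{k/2}$ for $k>N$. There are at most $d^k$ indices of order $k$, so
$$\Bigl|\int v\psi\phi\Bigr|\le\Bigl(\frac{C\ell}{\sqrt N}\Bigr)^N+\sum_{k>N}\Bigl(\frac{C\ell}{\sqrt k}\Bigr)^k\le2^{-N}$$
when $\theta$ is small enough. The same bounds justify termwise integration.

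Discard the integral outside $\mathcal B$, and replace both $v$ and $q$ by $z$ inside it. We obtain
$$\int_{\mathcal B}z^2\omega^{L\ell}\phi\le C2^{-\ell}.$$
The gradient of $z$ is bounded by $C$ on $\mathcal B$. On the ball of radius $c|z(0)|/\sqrt\ell$, we therefore have $|z|\ge|z(0)|/2$ and $\omega^{L\ell}\phi\ge c$. It follows that $|z(0)|^{d+2}\le C\ell^{d/2}2^{-\ell}$, which proves (c). ∎

### A.3 Proof of Lemma 4.3

Fix $r\in(R,R')$. We first show that every real polynomial $p$ of degree at most $N$ satisfies
$$\sup_{|x|\le r}|p(x)|\le CN^2e^{r\sqrt{2N}}\int_{|x|>r}|p|\phi.\tag{A.6}$$
Write $p(x)=p_0(w)+xp_1(w)$, where $w^2=x^2-r^2$ and $p_0,p_1$ are even polynomials of degree at most $N$. For $x>r$, both $|p_0(w)|$ and $x|p_1(w)|$ are at most $\frac12(|p(x)|+|p(-x)|)$. Since $dx=(w/x)\,dw$, each $q\in\{p_0,p_1\}$ satisfies
$$\int_{\mathbb R}|q(w)|e^{-w^2/2}\min(|w|,1)\,dw\le C\int_{|x|>r}|p|\phi.$$

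Let $Y=\int|q|e^{-w^2/2}dw$. By orthogonality and (A.1), the coefficients of $q$ in the basis $(h_k)$ are at most $Y$ in absolute value. Hence
$$|q(w)|e^{-w^2/2}\le(N+1)Y\quad(w\in\mathbb R),\qquad |q(w)|\le(N+1)Ye^{\sqrt{2N}|w|}\quad(w\in\mathbb C).$$
By the first bound, the interval $|w|\le1/(4N+4)$ contributes at most $Y/2$ to $Y$. Therefore $Y\le CN\int_{|x|>r}|p|\phi$. The second bound now gives (A.6), because $|x|\le r$ implies $|w|\le r$.

Extend $g$ to a continuous function $\tilde g$ supported in $[-r,r]$ with $|\tilde g|\le1$. Let $\Gamma$ denote the factor multiplying the integral in (A.6). Consider the functionals $p\mapsto\int hp\phi$ on polynomials of degree at most $N$, where $h\in C_c(\{|x|>r\})$ and $|h|\le2\Gamma$. They form a convex set with support function $2\Gamma\int_{|x|>r}|p|\phi$.

This set contains the functional $p\mapsto\int\tilde gp\phi$. Otherwise, separation in finite dimensions would give $p\ne0$ with $\int\tilde gp\phi\ge2\Gamma\int_{|x|>r}|p|\phi$, contrary to (A.6).

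For the corresponding $h$, put $v=\tilde g-h$. Then $\|v\|_\infty\le2\Gamma\le e^{R'\sqrt{2N}}$ for large $N$. All moments of $v\phi$ up to order $N$ vanish, so $G_N=0$, and (A.2) completes the proof. ∎

### A.4 Proof of Theorem 4.4

**Part (a).** Take $\delta_\ell$-competitors with $\delta_\ell\to0$, and let $u_\ell$ be their value differences. Any subsequence has a further subsequence converging weak-* in $L^\infty(\mathbb R^d)$ to some $u$. Along it, $Pu_\ell$ and its gradient converge pointwise to $D=Pu$ and its gradient. The convergence is locally uniform because the derivatives are uniformly bounded.

By (4.1), $u_\ell$ converges uniformly on $\mathcal C$ to
$$\bar u(s)=\gamma\int D(f(s,a))\,\rho(da|s).$$
In particular, $u=\bar u$ almost everywhere on $\mathcal C$.

We show by induction that $\partial_eD\equiv0$ for $e\in E_k$. For $k=1$, (4.2) gives this on the open set $F(\mathcal O)$, and $D$ is real analytic. Suppose it holds for $k$, and let $e\in E_k$. Then $P(u(\cdot+te)-u)=0$ for every $t$.

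The operator $P$ is injective on $L^\infty$, since $Pv=0$ forces the Laplace transform of $v\phi$ to vanish. Thus $u(\cdot+te)=u$ almost everywhere. On $\mathcal O$, the function $u$ agrees almost everywhere with the $C^1$ function $\gamma D\circ F$, so $\nabla D(F(s))\cdot M(s)e=0$. Consequently, $\nabla D(F(s))$ is orthogonal to $E_k+M(s)E_k\supset E_{k+1}$. Analyticity completes the induction.

Since $\kappa<\infty$, $D$ is a constant $c_*$. Then $u=c_*$ almost everywhere and $\bar u=\gamma c_*$. The set $\mathcal C$ has positive measure, so $c_*=0$. This proves $\Omega(\delta)\to0$. A constant sequence gives the statement about $0$-competitors.

**Parts (b) and (c).** Let $u$ and $D$ belong to a $\delta$-competitor. For small $\tau$, let $N(\tau)$ be the largest integer $N$ with $N^{-N/2}\ge\tau$. Then
$$N(\tau)\sim\frac{2\log(1/\tau)}{\log\log(1/\tau)}.$$

Consider the linear maps $B(s)$ and $(e,e')\mapsto e+M(s)e'$ on $E_k\times E_k$, for $1\le k<\kappa$. By lower semicontinuity of rank, there is $s_0\in\mathcal O$ near which all of them have constant rank. Their pseudoinverses are then bounded near $s_0$.

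We claim that for $1\le k\le\kappa$ there is a fixed ball $U_k$ about $F(s_0)$ such that
$$|\partial_eD|\le\tau_k\ \text{ on }U_k\quad\text{for all unit }e\in E_k,$$
where $\tau_1=C\sqrt\delta$ and $\tau_k=e^{-c_k\Lambda_{k-1}}$ for $k\ge2$. Note that $N_k:=N(\tau_k)\asymp\Lambda_k^2$ and $N_1\sim\Lambda_1^2$. In particular, $\delta=o(e^{-N_k})$.

For $k=1$, the claim follows from (4.2), since $F$ is a local diffeomorphism.

Suppose the claim holds for some $k<\kappa$. This step is needed only in (c). For a unit vector $e\in E_k$ and $0\le t\le t_0$, with $t_0$ small and fixed, put
$$v=u(\cdot+te)-u,\qquad z=\gamma D\circ F(\cdot+te)-\gamma D\circ F.$$
Then $|Pv|\le\tau_k$ on a fixed smaller ball about $F(s_0)$. By (4.1), $|v-z|\le C\delta$ near $s_0$. The function $D$ is entire, with $|D(m)|\le\|u\|_\infty e^{|\operatorname{Im}m|^2/2}$, and $F$ is analytic. Hence $z$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $s_0$.

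Apply Lemma 4.2(c) to $v/C$ and $z/C$. It gives $|z|\le Ce^{-c\Lambda_k}$ on a fixed neighborhood of $s_0$. Choosing $t=e^{-c\Lambda_k/2}$ and using Taylor's formula, we obtain
$$|\nabla D(F(s))\cdot M(s)e|\le Ce^{-c\Lambda_k/2}.$$
Every unit vector of $E_{k+1}$ equals $e+M(s)e'$ for some $e,e'\in E_k$ of norm at most $C$. The claim for $k+1$ follows.

Now put $N=N_\kappa$, $c_*=D(F(s_0))$ and $v=(u-c_*)/C$, with $C$ large. The claim gives $|Pv|\le\tau_\kappa$ on $U_\kappa$. Apply Lemma 4.2(a) on the bounded set $f(\mathcal C\times A)$, and then use (4.1). For small $\delta$,
$$\|u-\gamma c_*\|_{\mathcal C}\le C^NN^{-N/2}+C\delta\le e^{-N}.\tag{A.7}$$
Thus $u-c_*$ is within $e^{-N}$ of the constant $-(1-\gamma)c_*$ on a ball of radius $r$ inside $\mathcal C$. Lemma 4.2(b) gives
$$(1-\gamma)|c_*|\le C\exp\bigl(-(r-o(1))\sqrt{2N}\bigr).$$
Together with (A.7) and the asymptotics of $N_\kappa$, this proves both parts. Undoing the rescaling replaces $r$ by $r/\sigma$. ∎

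### A.5 Proof of Theorem 4.5

Here $F(s)=f(s,\alpha(s))$ is defined on all of $S$. Let $\bar F(s)=Ms+b$, so that $\bar F=F$ on $\mathcal C^+$. Let $K$ be a closed ball containing the range of $f$.

**Step 1: rewards.** Put $V(s)=\tanh s_1$ and $W=PV$. Define
$$\mathcal R_j(s,a)=\begin{cases}V(s)-\gamma W(f(s,a))-|a_I-\alpha_I(s)|^2,&j\in I,\\ -|a_j-\alpha_j(s)|^2,&j\notin I.\end{cases}$$
For $j\notin I$, the policy $\alpha_j$ is optimal under every kernel. For $j\in I$,
$$\mathcal R_j+\gamma W\circ f=V-|a_I-\alpha_I|^2.$$
Hence $\alpha$ is a Nash equilibrium on $S$, agent $i$ has value $V$, and Assumptions 1 and 2 hold.

**Step 2: realizing a value difference.** Suppose $u$ is continuous, $\|u\|_\infty\le c_1$ for a small fixed $c_1$, and $D=Pu$ satisfies
$$u=\gamma D\circ F\ \text{ on }\mathcal C^+,\qquad |\partial_eD|\le C\tau\ \text{ on }K\ \text{ for all unit }e\in E_1.\tag{A.8}$$
We construct a competitor with value $V+u$.

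Write $\hat a=(a_I,\alpha_{-I}(s))$ and $\Phi(s,a)=u(s)-\gamma D(f(s,\hat a))$. On $\mathcal C^+$ we have $f(s,\hat a)-F(s)=B(a_I-\alpha_I(s))\in E_1$. Therefore
$$|\Phi(s,a)|\le C\tau|a_I-\alpha_I(s)|\qquad(s\in\mathcal C^+).\tag{A.9}$$

Let $\zeta:S\to[0,1]$ be continuous and equal to $1$ outside $\mathcal C^+$. For $c_1$ small, $\widetilde W=W+D$ satisfies $\partial_1\widetilde W\ge c$ on the unit neighborhood of $K$. Decreasing $c_1$ if necessary, there is a unique $t(s,a)\in[-1,1]$ such that $f'=f+t\,(1,0,\dots,0)$ solves
$$\gamma\widetilde W(f'(s,a))=\gamma\widetilde W(f(s,a))+\zeta(s)\Phi(s,a).$$
The drift $f'$ is bounded and continuous, and $|f'-f|\le C\zeta|\Phi|$. When $a=\hat a$,
$$\mathcal R_i(s,a)+\gamma\widetilde W(f'(s,a))=V(s)+u(s)-|a_I-\alpha_I(s)|^2-(1-\zeta(s))\Phi(s,a).$$

By (A.9), the right side equals $V+u$ at $a=\alpha(s)$ and never exceeds $V+u+C\tau^2$. Since $\widetilde W=P(V+u)$, the profile $\alpha$ has value $V+u$ under $f'$. Summing the one-step inequalities shows that it is $C\tau^2/(1-\gamma)$-Nash on $S$. We use two choices of $\zeta$.

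- If $\zeta=0$ on $\mathcal C$, then $\Delta=\eta=0$ and $\varepsilon\le C\tau^2$. We take $\tau=c\sqrt\delta$.
- If $\zeta\equiv1$, then $\Delta=\varepsilon=0$ and $\eta\le C\tau$. We take $\tau=c\delta$.

It remains to find $u$ that satisfies (A.8) and is large on $\mathcal C$.

**Step 3: the case $\kappa=\infty$.** The subspace $E=\bigcup_kE_k$ is proper and $M$-invariant. Consider the bounded continuous functions that are invariant under translations by $E$. Choose such a function $\chi$ with values in $[0,1]$, equal to $1$ on $\mathcal C^+$ but not everywhere. The map
$$w\mapsto\gamma\chi\,(Pw)\circ\bar F+1-\chi$$
is a contraction of this space and preserves nonnegativity. Its fixed point satisfies $w\ge1-\chi$, so $Pw>0$. Hence $w=\gamma(Pw)\circ F>0$ on $\mathcal C^+$. The function $u=c_1w/\|w\|_\infty$ satisfies (A.8) with $\tau=0$. This proves (a).

**Step 4: the case $\kappa<\infty$.** Choose a unit vector $\xi_0\perp E_{\kappa-1}$, and let $\xi_j$ be the unit vector along $(M^\top)^j\xi_0$. Since $M^jE_1\subset E_{j+1}$,
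$$\xi_j\perp E_1\qquad(0\le j\le\kappa-2).\tag{A.10}$$
Choose $R<R'$ so that $\mathcal C^+$ lies in each slab $S_j=\{s:|\xi_j\cdot s|\le R\}$, for $j<\kappa$.

A function of $\xi_j\cdot s$ remains a function of $\xi_j\cdot s$ under $P$, which acts on it as the one-dimensional smoothing. Composition with $\bar F$ turns it into a function of $\xi_{j+1}\cdot s$. Choose a bounded interval $J$ containing $\xi_{\kappa-1}\cdot K$ and the sets $\xi_j\cdot\bar F(S_{j+1})$ for $j\le\kappa-2$.

Let $N_{\kappa-1}$ be the least integer $N$ for which the bound $C^NN^{-N/2}$ of Lemma 4.3 is at most $\tau$. Working downward, let $N_j$ be the least integer with
$$N_j\log N_j\ge3R'\sqrt{2N_{j+1}}.$$
For either choice of $\tau$ in Step 2, we have $\sqrt{N_j}\asymp\Lambda_{\kappa-j}(\delta)$.

Start with $g_0=-(1-\gamma)$. Given $g_j$, a function of $\xi_j\cdot s$ bounded by $1$ on $S_j$, apply Lemma 4.3 with degree $N_j$ to $g_j/\sup_{S_j}|g_j|$ and scale back. This gives a function $u_j$ of $\xi_j\cdot s$ that equals $g_j$ on $S_j$. If the supremum is zero, take $u_j=0$. Set
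$$g_{j+1}=\gamma(Pu_j)\circ\bar F.$$
For small $\tau$ and $j\le\kappa-2$, we have $|g_{j+1}|\le N_j^{-N_j/3}$ on $S_{j+1}$, so the recursion continues. Moreover,
$$\|u_0\|_\infty\le e^{R'\sqrt{2N_0}},\qquad \|u_{j+1}\|_\infty\le e^{R'\sqrt{2N_{j+1}}}N_j^{-N_j/3}\le1.$$
The last function satisfies $|Pu_{\kappa-1}|+|\nabla Pu_{\kappa-1}|\le\tau$ on $K$.

Let $y$ be the bounded continuous solution of the contraction equation
$$y=\gamma(Py)\circ F+\gamma(Pu_{\kappa-1})\circ F.$$
Then $\|y\|_\infty\le\tau/(1-\gamma)$. Put $w=1+\sum_{j<\kappa}u_j+y$. On $\mathcal C^+$, the residual telescopes:
$$w-\gamma(Pw)\circ F=(1-\gamma)+\sum_{j<\kappa}(g_j-g_{j+1})+g_\kappa=0.$$
By (A.10), only $u_{\kappa-1}$ and $y$ contribute to derivatives of $Pw$ along $E_1$. These derivatives are $O(\tau)$ on $K$.

Finally, $w=\gamma+o(1)$ uniformly on $\mathcal C$, and $\gamma/2\le\|w\|_\infty\le Ce^{R'\sqrt{2N_0}}$. Hence $u=c_1w/\|w\|_\infty$ satisfies (A.8) and
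$$u\ge c\,e^{-R'\sqrt{2N_0}}\quad\text{on }\mathcal C.$$
Since $\sqrt{N_0}\asymp\Lambda_\kappa$, this proves (c).

For (b), center the given slab at the origin and let $\xi_0$ be its normal, which is allowed because $E_0=\{0\}$. Shrinking $\mathcal C^+$ permits any $R'>r$ without changing the rewards. With $\tau=c\sqrt\delta$, we have $N_0\sim\Lambda_1^2$. Letting $R'\downarrow r$ and undoing the rescaling proves (b). ∎

**Remark A.1 (Arbitrary Rewards).** If competitors may change the rewards outside $\mathcal C$, the bounds in (a) and (c) hold for *all* rewards, shared within $I$, that make $\alpha$ a Nash equilibrium on $S$. Keep $\mathcal T$, and add $u(s)-\gamma D(f(s,a))$ to the reward of the agents in $I$ at states $s\notin\mathcal C$. By (A.9), their value increases by exactly $u$ and their one-step deviation gains are at most $C\tau$. Take $\tau=c\delta$.
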